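# Existence of Convergent Algorithms for Monotone Equilibrium Problems in Topological Vector Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study monotone equilibrium problems, under the standard convexity and semicontinuity conditions, on a compact convex subset $K$ of a Hausdorff topological vector space. Local convexity is not assumed. Replacing the proximal term by a homothety of $K$ gives a resolvent on every such set. For a fixed ratio, its iterates reduce the gap geometrically and all their cluster points are solutions. Our main theorem concerns the whole sequence. For metrizable $K$, there is a deterministic algorithm which uses inexact resolvents and values and converges to a solution of every problem if and only if $K$ carries a bounded, lower semicontinuous, strictly convex function. In $L^p$, $0\le p<1$, there are compact convex sets on which no such algorithm exists, even for convex minimization. On these sets, exact resolvents over proper closed convex subsets do not suffice either.

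**Keywords :** Equilibrium problem; resolvent; proximal algorithm; KKM theorem; non-locally convex space; strictly convex function.

**2020 Mathematics Subject Classification :** 47H05; 47J25; 46A16; 46A55.

## 1 Introduction

Throughout, $E$ is a real Hausdorff topological vector space and $K\subset E$ is nonempty, compact and convex. Given $F:K\times K\to\mathbb R$, we look for $x\in K$ with
$$F(x,y)\ge 0\quad\text{for all } y\in K. \tag{1.1}$$
If $F$ satisfies the usual conditions (A1)–(A4) of Section 2, which include monotonicity, then Fan's lemma [1] gives a solution (see Blum and Oettli [2]). No other property of $E$ is needed.

In 2005, Combettes and Hirstoaga [3] studied the resolvent $T_r$ in a Hilbert space. Here $x=T_rz$ is defined by
$$F(x,y)+\frac1r\langle y-x,x-z\rangle\ge0\quad\text{for all } y\in K. \tag{1.2}$$
Following Brézis and Lions [4], they showed that $x_{n+1}=T_{r_n}x_n$ converges weakly to a solution when $\sum r_n^2=\infty$. Wang, Marino and Wang [5] added a relaxed monotone term, and Junlouchai and Plubtieng [6] considered the generalized mixed problem
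$$F(x,y)=g(x,y)+h(x,y)+\langle Tx,\eta(y,x)\rangle+\langle Ax,y-x\rangle. \tag{1.3}$$

The existence theorem of [6] is stated in a Hausdorff topological vector space, but its algorithm is confined to Hilbert spaces. Indeed, the last term of (1.2) has no meaning without an inner product. The extensions known to us replace it by other geometry, such as a duality mapping or a Bregman function on a reflexive Banach space [7, 8], or the metric of a Hadamard space [9]. Two questions remain. What is the resolvent on an arbitrary $K$? On which $K$ is the existence theorem accompanied by a convergent algorithm?

In this paper, we answer the first question for every $K$ and the second for every metrizable $K$. Our resolvent solves the problem on the smaller set $(1-\gamma)z+\gamma K$. Each step reduces a suitable gap by the factor $1-\gamma$, whatever the space (Theorem 4.1).

For the second question, we allow any deterministic rule which calls for solutions of regularized subproblems and for values of $F$, each to a positive tolerance of its own choice (Definition 5.1). Our main result, Theorem 5.4 together with Theorem 3.3, says that *for metrizable $K$ the following are equivalent:*

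* *one such algorithm converges to a solution for every $F$ satisfying (A1)–(A4);*
* *$K$ carries a strictly monotone bifunction satisfying (A1)–(A4), as the last term of (1.2) is in a Hilbert space;*
* *$K$ carries a bounded, lower semicontinuous, strictly convex function.*

When such a function exists, we give a convergent scheme, and metrizability is not needed (Theorem 4.3). The condition can fail in $L^p$, $0\le p<1$ (Theorem 3.4). Thus the existence theory extends strictly further than these algorithms do. The positive results apply to (1.3) whenever that sum satisfies (A1)–(A4). As with (1.2), we do not count the cost of solving a subproblem.

Several ingredients are known. For convex minimization, our basic step is the contracting-point step of Doikov and Nesterov [10]. Exponential decay of the gap along continuous-time best response dynamics appears in [11, 12]. The vanishing regularization in Theorem 4.3 follows Browder [13] and Bakushinskii and Polyak [14]. Strictly convex functions on compact convex subsets of locally convex spaces were studied in [15, 16]. The example in $L^p$ adapts the construction of Roberts [17, 18], and the negative results use resisting oracles in the sense of Nemirovsky and Yudin [19]. The main new step is to extract a strictly convex function from an arbitrary convergent algorithm.

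## 2 Preliminaries

Topological terms refer to the topology of $E$, and open subsets of $K$ are relatively open. We abbreviate lower semicontinuous to lsc. For a closed convex set $C\subset K$ and $F:C\times C\to\mathbb R$, we consider these conditions, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $F(x,\cdot)$ is convex and lsc;

(A4) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$.

They are preserved by sums and positive multiples. We call $F$ *strictly monotone* if (A2) is strict for $x\ne y$. A point $x\in C$ is a *$\delta$-solution* of $F$ on $C$ if $F(x,y)\ge-\delta$ for all $y\in C$. The set of $0$-solutions is denoted by $EP(F,C)$.

If $f:K\to\mathbb R$ is convex and lsc, then $F_f(x,y)=f(y)-f(x)$ satisfies (A1)–(A4), and its solutions are the minimizers of $f$. A *regularizer* is an lsc strictly convex function $\varphi:K\to[0,1]$.

The set $B=K-K$ is compact, convex and symmetric. On its linear span put
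$$\|u\|=\inf\{t>0:u\in tB\}.$$
Since $B$ is closed and bounded, this is a norm, and $\|u\|\le t$ if and only if $u\in tB$. Hence $(x,y)\mapsto\|x-y\|$ is lsc and at most $1$ on $K\times K$. Let $\mathcal L$ be the set of convex lsc functions on $K$ that are $1$-Lipschitz for $\|\cdot\|$. They are all bounded.

**Lemma 2.1.** [1] *Let $C\subset K$ be nonempty, closed and convex, and let $\Gamma(y)$, $y\in C$, be closed subsets of $C$. If $\operatorname{conv}Y\subset\bigcup_{y\in Y}\Gamma(y)$ for every finite $Y\subset C$, then $\bigcap_{y\in C}\Gamma(y)\ne\emptyset$.*

We give $L^p=L^p[0,1]$ the complete metric $\int|x-y|^p$ if $0<p<1$, and $\int\min\{1,|x-y|\}$ if $p=0$. The next lemma is Roberts' theorem that these are needle point spaces.

**Lemma 2.2.** [18, Chapter 9] *Let $0\le p<1$, $v\in L^p$ and $\varepsilon>0$. There is a finite set $Z\subset L^p$ such that each point of $Z$ is within $\varepsilon$ of $0$, $v\in\operatorname{conv}Z$, and each point of $\operatorname{conv}Z$ is within $\varepsilon$ of the segment $[0,v]$.*

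**Lemma 2.3.** *Let $M\subset K\times\mathbb R$ and $C\subset K$ be nonempty, compact and convex, and let $\psi:C\to\mathbb R$ be convex and lsc. Then the functions*
$$f_M(x)=\min_{(w,t)\in M}\{t+\|x-w\|\}\qquad\text{and}\qquad x\mapsto\min_{y\in C}\{\psi(y)+\|x-y\|\}$$
*belong to $\mathcal L$.*

*Proof.* The minimum of a jointly lsc function over a compact set of parameters is attained and is lsc in the other variable. Joint convexity gives convexity, and the triangle inequality gives the Lipschitz bound. □

**Lemma 2.4.** *Let $\varphi_1,\varphi_2,\dots$ be bounded convex lsc functions on $K$. If on each nondegenerate segment of $K$ at least one of them is nonconstant, then $K$ has a regularizer.*

*Proof.* We may assume $0\le\varphi_n\le1$. Each $\varphi_n^2$ is convex and lsc, and hence so is $\varphi=\sum2^{-n}\varphi_n^2$. Suppose that $\varphi(m)=t\varphi(x)+(1-t)\varphi(y)$, where $m=tx+(1-t)y$ and $0<t<1$. Then equality holds throughout
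$$\varphi_n(m)^2\le\big(t\varphi_n(x)+(1-t)\varphi_n(y)\big)^2\le t\varphi_n(x)^2+(1-t)\varphi_n(y)^2$$
for every $n$. Thus $\varphi_n(x)=\varphi_n(m)=\varphi_n(y)$, so every $\varphi_n$ is constant on $[x,y]$. Therefore $x=y$. □

## 3 Existence

In this section, we construct a resolvent on every $K$. We then determine which metrizable sets admit a strictly monotone term like the one in (1.2). The first lemma is classical, and we include its proof because (3.1) is needed again.

**Lemma 3.1.** *Let $F$ satisfy (A1)–(A4) on a nonempty closed convex set $C\subset K$. Then*
$$EP(F,C)=\{x\in C:F(y,x)\le0\text{ for all }y\in C\},$$
*and this set is nonempty, compact and convex.*

*Proof.* The inclusion $\subset$ follows from (A2). Conversely, let $x$ belong to the right side, let $y\in C$, and put $x_t=(1-t)x+ty$. Then
$$0=F(x_t,x_t)\le(1-t)F(x_t,x)+tF(x_t,y)\le tF(x_t,y),$$
and (A4) gives $F(x,y)\ge0$.

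For a convex combination $\bar y=\sum\lambda_iy_i$ of points of $C$, we have
$$\sum_i\lambda_iF(y_i,\bar y)\le\sum_{i,j}\lambda_i\lambda_jF(y_i,y_j)\le0. \tag{3.1}$$
So Lemma 2.1 applies to the closed convex sets $\Gamma(y)=\{x\in C:F(y,x)\le0\}$. □

For $z\in K$ and $0<\gamma\le1$, define
$$K_\gamma(z)=(1-\gamma)z+\gamma K,\qquad R_\gamma(z)=EP(F,K_\gamma(z)),\qquad W_\gamma(z)=-\frac1\gamma\min_{y\in K_\gamma(z)}F(z,y).$$
We call $R_\gamma$ the *resolvent* of $F$. The function $W_1$ is the usual gap function.

**Theorem 3.2.** *Let $F$ satisfy (A1)–(A4) on $K$, and let $z\in K$ and $\gamma,t\in(0,1]$. Then:*

(1) *$R_\gamma(z)$ is nonempty, compact and convex;*

(2) *$0\le W_1(z)\le W_\gamma(z)<\infty$;*

(3) *$z\in R_\gamma(z)$ if and only if $z\in EP(F,K)$;*

(4) *every $\delta$-solution $x$ of $F$ on $K_\gamma(z)$ satisfies*
$$W_t(x)\le(1-\gamma)W_\gamma(z)+\frac{\delta}{\gamma t}. \tag{3.2}$$

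*Proof.* **Step 1.** Statement (1) is Lemma 3.1. The minimum defining $W_\gamma(z)$ is attained, by (A3). Since $F(z,z)=0$ and $F(z,(1-\gamma)z+\gamma y)\le\gamma F(z,y)$, we obtain (2). If $z\in R_\gamma(z)$, then $W_\gamma(z)=0$ and so $W_1(z)=0$. The converse in (3) is immediate.

**Step 2.** We prove (4). Since $x\in K_\gamma(z)$, condition (A2) gives
$$F(x,z)\le-F(z,x)\le\gamma W_\gamma(z).$$
For $y\in K$, the point
$$u=(1-t)x+t\big((1-\gamma)z+\gamma y\big)=(1-\gamma)\big((1-t)x+tz\big)+\gamma\big((1-t)x+ty\big)$$
belongs to $K_\gamma(z)$. By (A1) and (A3),
$$-\delta\le F(x,u)\le(1-\gamma)\,t\,\gamma W_\gamma(z)+\gamma F\big(x,(1-t)x+ty\big).$$
Dividing by $\gamma t$ and minimizing over $y$ gives (3.2). □

**Theorem 3.3.** *Let $K$ be metrizable. The following are equivalent:*

(a) *$K$ has a regularizer;*

(b) *some strictly monotone bifunction on $K$ satisfies (A1)–(A4);*

(c) *there are countably many closed convex subsets of $K$ such that each nondegenerate segment of $K$ meets one of them without being contained in it.*

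*Proof.* (a)⇒(b). Take $G(x,y)=\varphi(\frac{x+y}2)-\varphi(x)$. Conditions (A1) and (A3) are clear, and strict convexity gives strict monotonicity. Condition (A4) holds because a real-valued convex lsc function is continuous on each segment.

(b)⇒(c). Let $G$ be as in (b). For each $U$ in a countable base of $K$, put
$$Y_U=\{y\in K:G(y,u)>0\text{ for all }u\in U\},\qquad C_U=\overline{\operatorname{conv}}\,Y_U.$$
By (3.1), $\operatorname{conv}Y_U$ does not meet $U$. Since $U$ is open, $C_U\cap U=\emptyset$.

Let $I$ be a nondegenerate segment. If $G\le0$ on $I\times I$, then Lemma 3.1 gives $EP(G,I)=I$. Then $G=0$ on $I\times I$, contrary to strict monotonicity. So there are $y,b\in I$ with $G(y,b)>0$. By (A3), $y\in Y_U$ for some basic set $U$ containing $b$. Thus $y\in C_U$ and $b\notin C_U$.

(c)⇒(a). For each nonempty set $C$ of the family, the function $\min_{y\in C}\|\cdot-y\|$ belongs to $\mathcal L$ and vanishes exactly on $C$. Apply Lemma 2.4. □

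We say that $K$ has *property* (R) if it is metrizable, has more than one point, and every nonempty open subset of $K$ has a dense convex hull. In this case $K\times K$ also has property (R), and every proper closed convex subset of $K$ has empty interior. Applying Baire's theorem to sublevel sets, we obtain:
$$\text{under (R), a bounded convex lsc function equals its supremum on a dense }G_\delta\text{ set.} \tag{3.3}$$

**Theorem 3.4.** *A set with property (R) has no regularizer. Each space $L^p$, $0\le p<1$, contains a compact convex set with property (R).*

*Proof.* Suppose that $\varphi$ is a regularizer. By (3.3), it has a maximizer $a$, and $y\mapsto\varphi(\frac{a+y}2)$ has a maximizer $b\ne a$. Then $\varphi(\frac{a+b}2)\ge\varphi(a)=\max\varphi$, which contradicts strict convexity.

For the example, we build increasing finite sets $S_n\subset L^p$, starting with a two-point set $S_0$. Let $Q_n$ be the countable set of rational convex combinations of $S_n$. At stage $n$, choose $a,v\in Q_n$, take the set $Z$ of Lemma 2.2 for $v-a$ and $\varepsilon=2^{-n}$, and put $S_{n+1}=S_n\cup(a+Z)$. By a diagonal enumeration, we arrange that each pair from $Q=\bigcup Q_n$ is chosen infinitely often.

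Multiplication by a number in $[0,1]$ does not increase distances. Since $[a,v]\subset\operatorname{conv}S_n$, each point of $\operatorname{conv}S_{n+1}$ is therefore within $2^{-n}$ of $\operatorname{conv}S_n$. Hence the closed convex set $K=\overline Q$ is totally bounded, and so compact.

A nonempty open set $U\subset K$ contains some $a\in Q$. Given $v\in Q$, it contains $a+Z$ at a sufficiently late stage at which $(a,v)$ is chosen. Thus $Q\subset\operatorname{conv}U$. □

## 4 Convergence theorems

In this section, $K$ need not be metrizable, and $F$ satisfies (A1)–(A4) on $K$.

**Theorem 4.1.** *Let $x_0\in K$, $\gamma_n\in(0,1)$ and $x_{n+1}\in R_{\gamma_n}(x_n)$. Then*
$$W_1(x_n)\le W_{\gamma_0}(x_0)\prod_{k<n}(1-\gamma_k). \tag{4.1}$$
*If $\sum\gamma_n=\infty$, then every cluster point of $(x_n)$ is a solution. If in addition the solution is unique, then $(x_n)$ converges to it.*

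*Proof.* By (3.2), $W_{\gamma_{n+1}}(x_{n+1})\le(1-\gamma_n)W_{\gamma_n}(x_n)$. Together with Theorem 3.2(2), this gives (4.1).

If $\sum\gamma_n=\infty$, then $W_1(x_n)\to0$. For $y\in K$ we have $F(y,x_n)\le-F(x_n,y)\le W_1(x_n)$. By (A3), every cluster point $x$ satisfies $F(y,x)\le0$, so it is a solution by Lemma 3.1. The last statement follows from compactness. □

For $K=[0,1]$, $F(x,y)=y-x$ and $x_0=1$, we have $x_n=\prod_{k<n}(1-\gamma_k)$. So $\sum\gamma_n=\infty$ cannot be weakened. The next result shows that a different choice of centres cannot improve (4.1) in general, apart from a factor independent of $n$.

**Proposition 4.2.** *Let $K$ be the set of probability measures on the Cantor set, with the weak$^*$ topology, and let $\gamma_0,\dots,\gamma_{n-1},\kappa\in(0,1)$. Suppose that a deterministic method successively chooses $z_0,\dots,z_{n-1}\in K$, is shown a function $f$ on each set $K_{\gamma_k}(z_k)$, and then returns $z_n\in K$. Then for some continuous convex $f:K\to[0,1]$,*
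$$f(z_n)-\min f\ge(1-\kappa)^{n+1}\prod_{k<n}(1-\gamma_k).$$

*Proof.* Put $\beta_0=1$ and $\beta_{k+1}=(1-\kappa)(1-\gamma_k)\beta_k$. As the points $z_k$ appear, choose decreasing nonempty clopen sets $\Delta_k$ with $z_k(\Delta_k)\le\kappa$, and respond according to
$$f_k(x)=\max_{j\le k}\beta_j\big(1-x(\Delta_j)\big).$$
For $k<n$ we have $f_k\ge\beta_{k+1}$ on $K_{\gamma_k}(z_k)$, so $f_n=f_k$ there. Thus all responses are correct for $f=f_n$. Finally, $f(z_n)\ge(1-\kappa)\beta_n$, while $f$ vanishes at every measure carried by $\Delta_n$. □

A regularizer makes the whole sequence converge, even if there are many solutions.

**Theorem 4.3.** *Let $\varphi$ be a regularizer on $K$ and $\gamma\in(0,1)$. Let $\varepsilon_n>0$ and $\delta_n\ge0$ satisfy*
$$\varepsilon_n\to0,\qquad\varepsilon_{n+1}/\varepsilon_n\to1,\qquad\delta_n/\varepsilon_n\to0.$$
*Let $x_0\in K$, and choose $x_{n+1}\in K_\gamma(x_n)$ such that*
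$$F(x_{n+1},y)+\varepsilon_n\big(\varphi(y)-\varphi(x_{n+1})\big)\ge-\delta_n\quad\text{for all }y\in K_\gamma(x_n). \tag{4.2}$$
*Then $(x_n)$ converges to the unique minimizer $\bar x$ of $\varphi$ on $EP(F,K)$. Moreover, $\varphi(x_n)\to\varphi(\bar x)$ and $W_1(x_n)\le(1+o(1))\varepsilon_n$.*

*Proof.* By Lemma 3.1, the sequence is well defined and $\bar x$ exists. It is unique by strict convexity. Put $F_n=F+\varepsilon_nF_\varphi$, and let $w_n$ be the number $W_\gamma(x_n)$ computed for $F_n$. Since $|F_{n+1}-F_n|\le|\varepsilon_{n+1}-\varepsilon_n|$, inequality (3.2) gives
$$w_{n+1}\le(1-\gamma)w_n+\frac{\delta_n}{\gamma^2}+\frac{|\varepsilon_{n+1}-\varepsilon_n|}{\gamma}.$$
Thus $q_n=w_n/\varepsilon_n$ satisfies $q_{n+1}\le(1-\gamma/2)q_n+o(1)$ for large $n$, and hence $q_n\to0$. By Theorem 3.2(2),
$$F(x_n,y)+\varepsilon_n\big(\varphi(y)-\varphi(x_n)\big)\ge-\varepsilon_nq_n\quad\text{for all }y\in K. \tag{4.3}$$
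So $W_1(x_n)\le(1+q_n)\varepsilon_n$. As in Theorem 4.1, all cluster points are solutions.

Take $y=\bar x$ in (4.3). Since $F(x_n,\bar x)\le0$, we get $\varphi(x_n)\le\varphi(\bar x)+q_n$. By lower semicontinuity, $\bar x$ is the only cluster point. Hence $x_n\to\bar x$ and $\varphi(x_n)\to\varphi(\bar x)$. □

For instance, one may take $\varepsilon_n=\exp(-n/\log(n+2))$ and $\delta_n=\varepsilon_n^2$.

**Corollary 4.4.** *In each of the following cases $K$ has a regularizer, so that Theorem 4.3 applies:*

(1) *$K$ is metrizable and $E^*$ separates its points;*

(2) *$K$ is separable for $\|\cdot\|$;*

(3) *$K$ is a compact convex set of nonnegative functions in $L^p$, $0\le p<1$;*

(4) *$K$ is a weakly compact convex subset of a Banach space, with the weak topology.*

*In case (4), $\varphi$ can be chosen so that the sequence in Theorem 4.3 converges in the norm of the Banach space.*

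*Proof.* In (1), the complement of the diagonal of $K\times K$ is Lindelöf, so countably many functionals separate the points of $K$. In (2), use the functions $\|\cdot-z_n\|$ for a $\|\cdot\|$-dense sequence $(z_n)$ in $K$. In both cases Lemma 2.4 applies. In (3), take $\varphi(x)=\int_0^1e^{-x(s)}\,ds$.

In (4), the closed span of $K$ is weakly compactly generated. By Troyanski's theorem [20], it has an equivalent locally uniformly convex norm $|\cdot|$. Let $\varphi$ be a small positive multiple of $|\cdot|^2$. Then $x_n\rightharpoonup\bar x$ and $|x_n|\to|\bar x|$, which imply $|x_n-\bar x|\to0$. □

**Remark 4.5.** A set with a regularizer need not be locally convex. Fix $v\ne0$ in $L^p$, $0\le p<1$, and let $Z_n$ be given by Lemma 2.2 with $\varepsilon=2^{-n}$. The set $K=\overline{\operatorname{conv}}(\{0\}\cup\bigcup Z_n)$ is compact, as in Theorem 3.4. Every convex neighbourhood of $0$ in $K$ contains $v$.

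Nevertheless, Corollary 4.4(2) applies. Write $x\in K$ as a limit of finite sums $\sum_n\lambda_n^ku_n^k$, with $u_n^k\in\operatorname{conv}Z_n$, $\lambda_n^k\ge0$ and $\sum_n\lambda_n^k\le1$. Pass to a subsequence along which $\lambda_n^k\to\lambda_n$ and $u_n^k\to u_n$ for each $n$, and put $s_N=\sum_{n\le N}\lambda_nu_n\in K$. Then $x-s_N$ is within $2^{-N}$ of $[0,v]$. Any cluster point $s$ of $(s_N)$ satisfies $x-s\in[0,v]$ and $\|s-s_N\|\le\sum_{n>N}\lambda_n$. So $K$ lies in the $\|\cdot\|$-closed span of the countable set $\bigcup Z_n$.

## 5 Characterization theorem

We now show that, on a metrizable set, the hypothesis of Theorem 4.3 is necessary for every algorithm of the following kind.

**Definition 5.1.** A *resolvent query* is a triple $(C,G,\delta)$, where $C\subset K$ is nonempty, closed and convex, $G$ satisfies (A1)–(A4) on $C$, and $\delta>0$. A correct answer for $F$ is any $\delta$-solution of $F+G$ on $C$. A *value query* is a triple $(x,y,\delta)$ with $x,y\in K$ and $\delta>0$. A correct answer is any number within $\delta$ of $F(x,y)$.

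An *algorithm* is any function which assigns to each finite list of answers an output point in $K$ and the next query. It *solves* $F$ if, for every sequence of correct answers, its outputs converge to a point of $EP(F,K)$.

No continuity, computability or bound on memory is imposed. The rule may depend on $K$ in any way, and it may change the constraint set and the regularizing term at each step.

For $F=F_f$, we shall give the algorithm more information: with each answer $x$, we disclose a number $v$ such that $|f(x)-v|\le\delta$. A value query can then be replaced by two resolvent queries on singletons with tolerance $\delta/2$, the output being repeated. So it suffices to consider resolvent queries with answers $(x,v)$.

To a query $(C,G,\delta)$ and a pair $(x,v)\in C\times\mathbb R$ we attach the *test function*
$$\ell(w)=\min_{y\in C}\{G(x,y)+\|y-w\|\}-v.$$
It belongs to $\mathcal L$ by Lemma 2.3.

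**Lemma 5.2.** *Let $M\subset K\times\mathbb R$ be nonempty, compact and convex, and let $\delta\ge0$.*

(1) *If $x\in EP(F_{f_M}+G,C)$ and $v=f_M(x)$, then $t+\ell(w)\ge0$ for all $(w,t)\in M$.*

(2) *If $f_M(x)\le v$ and $t+\ell(w)\ge-\delta$ for all $(w,t)\in M$, then $(x,v)$ is a correct answer for $f_M$ with tolerance $\delta$.*

*Proof.* Exchanging two minima gives
$$\min_{(w,t)\in M}\{t+\ell(w)\}=\min_{y\in C}\{f_M(y)+G(x,y)\}-v.$$
This proves (1). Under the hypotheses of (2), it gives
$$f_M(y)+G(x,y)\ge v-\delta\ge f_M(x)-\delta\quad\text{for all }y\in C.$$
So $x$ is a $\delta$-solution. Taking $y=x$ shows that $v-\delta\le f_M(x)\le v$. □

Given points $(a_n,\theta_n)\in K\times(0,1]$ and $a,b\in K$, we write $M_0=\emptyset$ and
$$M_n=\operatorname{conv}\{(a_j,\theta_j):j\le n\},\qquad M_n[a,b]=\operatorname{conv}\big(M_n\cup\{(a,0),(b,0)\}\big),\qquad M_n[a]=M_n[a,a].$$
Without local convexity, convex combinations of points near $a$ can be far from $a$. The next lemma controls them when the points approach their limits fast enough.

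**Lemma 5.3.** *Let $K$ be metrizable. There are neighbourhoods $V_1,V_2,\dots$ of $0$ in $B$ with the following property. Let $a\ne b$ be points of $K$, and suppose that*
$$c_n\in\{a,b\},\qquad a_n\in K,\qquad a_n-c_n\in V_n,\qquad0<\theta_n\le2^{-n}.$$
*Let $M$ be the closure of $\bigcup M_n$. Then:*

(1) *if $\ell\in\mathcal L$ and $t+\ell(w)\ge-\delta$ on every $M_n[a,b]$, then the same holds on $M$;*

(2) *if $c_n=c$ for all large $n$, then $c$ is the only minimizer of $f_M$.*

*Proof.* The set $2B$ is a Hausdorff continuous image of $K\times K$, so it has a compatible metric $\rho$. The function
$$e\mapsto\max\{\rho(u+se,u):u\in B,\ 0\le s\le1\}$$
is continuous on $B$ and vanishes at $0$. Let $V_n$ be the set where it is less than $2^{-n}$.

Put $e_n=a_n-c_n$. Let $\Lambda$ consist of those $(s,\lambda)\in[0,1]\times[0,1]^{\mathbb N}$ for which
$$\sum_{n:\,c_n=a}\lambda_n\le s,\qquad\sum_{n:\,c_n=b}\lambda_n\le1-s,$$
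where equality is required for a sum with a finite index set. The set $\Lambda$ is convex, and it is compact in the product topology. Define
$$(w_N,t_N)=\Big(sa+(1-s)b+\sum_{n\le N}\lambda_ne_n,\ \sum_{n\le N}\lambda_n\theta_n\Big)\in M_N[a,b].$$
The sums $\sum_{n\le N}\lambda_ne_n$ lie in $B$. By the choice of $V_n$, they are uniformly Cauchy for $\rho$. Hence the limit $(w,t)$ of $(w_N,t_N)$ is a continuous affine function of $(s,\lambda)$. Its range is compact and convex and contains every $(a_n,\theta_n)$. So the range contains $M$.

Since $B$ is closed and convex, $\|w-w_N\|\le\sum_{n>N}\lambda_n\to0$. As $\ell$ is Lipschitz, (1) follows.

Since $\theta_n\to0$, we have $\min f_M=0$, and the minimizers are the points $w$ with $(w,0)\in M$. For such a point $\lambda=0$, so $w=sa+(1-s)b$. If $c_n=c$ eventually, the equality in the definition of $\Lambda$ forces $w=c$. □

**Theorem 5.4.** *Let $K$ be a nonempty metrizable compact convex subset of a Hausdorff topological vector space. For algorithms in the sense of Definition 5.1, the following are equivalent:*

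(i) *$K$ has a regularizer;*

(ii) *some algorithm solves every $F$ satisfying (A1)–(A4) on $K$;*

(iii) *some algorithm solves $F_f$ for every $f\in\mathcal L$.*

*Proof.* Theorem 4.3 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails, and fix any algorithm. We construct $f\in\mathcal L$ for which it does not solve $F_f$.

**Step 1.** We attach a run of the algorithm to each finite sequence $\sigma=(a_1,\dots,a_n)$ in $K$. Suppose that $j-1$ answers have been given, and let $(C_j,G_j,\delta_j)$ be the next query. Put $\theta_j=\min\{\delta_j/2,2^{-j}\}$, which determines $M_j$. Using Lemma 3.1, answer with
$$x_j\in EP(F_{f_{M_j}}+G_j,C_j),\qquad v_j=f_{M_j}(x_j).$$
The choice of $x_j$ is fixed once for each $(a_1,\dots,a_j)$. Let $\ell_j$ be the test function of this answer. By Lemma 5.2(1),
$$t+\ell_j(w)\ge0\quad\text{on }M_j. \tag{5.1}$$

**Step 2.** Define
$$U_\sigma=\{a\in K:\ t+\ell_j(w)>-\delta_j\text{ for all }(w,t)\in M_n[a]\text{ and }j\le n\},$$
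with $U_\sigma=K$ for the empty sequence. The condition for the index $j$ says that
$$\min_\lambda\Big\{\sum_{i=1}^n\lambda_i\theta_i+\ell_j\Big(\lambda_0a+\sum_{i=1}^n\lambda_ia_i\Big)\Big\}>-\delta_j, \tag{5.2}$$
where $\lambda=(\lambda_0,\dots,\lambda_n)$ ranges over the probability simplex. This minimum is lsc in $a$, so $U_\sigma$ is open.

Write $\sigma a$ for $\sigma$ followed by $a$. We claim that
$$a\in U_\sigma\quad\Longrightarrow\quad a\in U_{\sigma a}. \tag{5.3}$$
Let $a_{n+1}=a$ and $(w,t)\in M_{n+1}[a]$. Replacing the vertex $(a,\theta_{n+1})$ by $(a,0)$ gives $(w,t')\in M_n[a]$ with $t'\le t$. So the inequalities for $j\le n$ hold. Replacing $(a,0)$ by $(a,\theta_{n+1})$ gives $(w,t'')\in M_{n+1}$ with $t''\le t+\theta_{n+1}$. By (5.1), $t+\ell_{n+1}(w)\ge-\theta_{n+1}>-\delta_{n+1}$. This proves (5.3).

**Step 3.** We reduce to countably many runs. Let $d$ be a compatible metric on $K$. By (5.3), for each $k\ge1$ the open sets
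$$U_{\sigma a'}\cap\{x:d(x,a')<1/k\},\qquad a'\in U_\sigma,$$
cover $U_\sigma$. Take a countable subcover for each $k$, and let $D_\sigma$ be the countable set of all points $a'$ used. Then:
$$\text{each }a\in U_\sigma\text{ is arbitrarily close to points }a'\in D_\sigma\text{ with }a\in U_{\sigma a'}. \tag{5.4}$$
Let $\Sigma$ be the countable set of sequences obtained from the empty sequence by finitely many extensions $\sigma\mapsto\sigma a'$ with $a'\in D_\sigma$.

**Step 4.** We find a segment whose points these runs cannot distinguish. Consider the functions
$$x\mapsto\ell_j\Big(\lambda_0x+\sum_{i=1}^n\lambda_ia_i\Big),$$
where $(a_1,\dots,a_n)\in\Sigma$, $j\le n$, and $\lambda$ is a rational point of the simplex. They form a countable family of bounded convex lsc functions. Since (i) fails, Lemma 2.4 gives a segment $[a,b]$, with $a\ne b$, on which all of them are constant. Each $\ell_j$ is Lipschitz, so this remains true for real $\lambda$. By (5.2),
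$$\text{if }\sigma\in\Sigma\text{ and }U_\sigma\text{ meets }[a,b],\text{ then }[a,b]\subset U_\sigma. \tag{5.5}$$

**Step 5.** We construct an infinite run. Choose open neighbourhoods $O_a,O_b$ of $a,b$ with disjoint closures. We define targets $c_n\in\{a,b\}$, starting with $c_1=a$.

Suppose that $\sigma=(a_1,\dots,a_{n-1})\in\Sigma$ and $[a,b]\subset U_\sigma$. By (5.4), there is $a_n\in D_\sigma$ with $a_n-c_n\in V_n$ and $c_n\in U_{\sigma a_n}$. By (5.5), $[a,b]\subset U_{\sigma a_n}$. Let $y_n$ be the output after the $n$-th answer. If $y_n\in O_{c_n}$, let $c_{n+1}$ be the other endpoint. Otherwise let $c_{n+1}=c_n$.

Let $M$ be the closure of $\bigcup M_n$, and put $f=f_M\in\mathcal L$. The sets $M_n[a,b]=\bigcup_{c\in[a,b]}M_n[c]$ increase with $n$. So for each $j$, we have $t+\ell_j(w)>-\delta_j$ on all of them. By Lemma 5.3(1), $t+\ell_j(w)\ge-\delta_j$ on $M$. Also $f(x_j)\le f_{M_j}(x_j)=v_j$. By Lemma 5.2(2), every answer in the run is correct for $f$.

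If the target changes infinitely often, then $(y_n)$ visits both $O_a$ and $O_b$ infinitely often, so it does not converge. Otherwise $c_n=c$ and $y_n\notin O_c$ for all large $n$. By Lemma 5.3(2), $c$ is then the only minimizer of $f$. In both cases the algorithm does not solve $F_f$. □

By Theorem 3.4, no algorithm solves all problems on a set with property (R). Our last result shows that this failure is not caused by the tolerances. An exact query with $C=K$ and $G=0$ would be the problem itself, so we take $C\ne K$. This includes every set $K_\gamma(z)$ with $\gamma<1$.

**Theorem 5.5.** *Let $K$ have property (R). Consider algorithms as in Definition 5.1, except that all queries have $\delta=0$ and all resolvent queries have $C\ne K$. No such algorithm solves $F_f$ for every $f\in\mathcal L$.*

*Proof.* As before, we disclose $v=f(x)$ with each answer $x$. We construct points $(a_n,\theta_n)$, answers $(x_n,v_n)$ with test functions $\ell_n$, and nonempty open sets $O_n^1,O_n^2$ satisfying
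$$\overline{O_{n+1}^i}\subset O_n^i,\qquad O_n^i-O_n^i\subset V_{n+1}.$$
We start with sets $O_0^1,O_0^2$ having disjoint closures. We keep a target $i\in\{1,2\}$ and change it whenever the output lies in $O_0^i$.

Call $c\in K$ *consistent at stage $n$* if $t+\ell_j(w)\ge0$ on $M_n[c]$ for all $j\le n$. We maintain that such points are dense. This is trivial for $n=0$.

**Step 1.** We answer the next query $(C,G,0)$. Since $C$ is closed and has empty interior, there is a consistent point $c\in O_n^i\setminus C$, where $i$ is the current target. Put $\tilde f=f_{M_n[c]}$, and answer with $x=x_{n+1}\in EP(F_{\tilde f}+G,C)$ and $v=v_{n+1}=\tilde f(x)$.

By consistency and Lemma 5.2(1), $t+\ell_j(w)\ge0$ on $M_n[c]$ for all $j\le n+1$. As $\ell_j$ is $1$-Lipschitz, this holds on the whole epigraph of $\tilde f$, which is a convex set containing $M_n[c]$.

**Step 2.** We choose the new vertex. Write $v=t+\|x-w\|$ with $(w,t)\in M_n[c]$. There are two cases.

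* If $(w,t)=(c,0)$, put $q=(x,v)$ and $\mu=1$. Here $v>0$, because $c\notin C$.
* Otherwise, write $(w,t)=(1-\mu)(c,0)+\mu q$ with $q\in M_n$ and $0<\mu\le1$.

Set $(a_{n+1},\theta_{n+1})=(1-s)(c,0)+sq$, where $s\in(0,\mu)$ is so small that $a_{n+1}\in O_n^i$ and $0<\theta_{n+1}\le2^{-n-1}$. In the first case, $\theta_{n+1}+\|x-a_{n+1}\|=v$. In the second, $(w,t)\in M_{n+1}$. So in both cases
$$f_{M_{n+1}}(x_{n+1})\le v_{n+1}. \tag{5.6}$$
Moreover, $M_{n+1}[c]$ lies in the epigraph of $\tilde f$. Hence $c$ is consistent at stage $n+1$.

**Step 3.** We choose the new open sets. Apply (3.3) on $K\times K$ to the countably many functions
$$(a,b)\mapsto\ell_j\Big(\lambda a+\lambda'b+\sum_{k\le n+1}\lambda_ka_k\Big),\qquad j\le n+1,$$
with rational convex weights. On a dense set of pairs, each of them is at least as large as at $(c,c)$. By the Lipschitz property, this extends to real weights. For these pairs, $t+\ell_j(w)\ge0$ on $M_{n+1}[a,b]$ for all $j\le n+1$. In particular, consistent points remain dense.

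The minimum of $t+\ell_j(w)$ over $M_{n+1}[a,b]$ is lsc in $(a,b)$. We can therefore choose $O_{n+1}^1,O_{n+1}^2$ with the required inclusions and such that, for all $(a,b)\in O_{n+1}^1\times O_{n+1}^2$ and $j\le n+1$,
$$t+\ell_j(w)>-\frac1{n+1}\quad\text{on }M_{n+1}[a,b]. \tag{5.7}$$

**Step 4.** By compactness, there are $a\in\bigcap_nO_n^1$ and $b\in\bigcap_nO_n^2$. Let $c_n$ be $a$ or $b$ according to the target used for the $n$-th answer. Then $a_n-c_n\in V_n$. Since the sets $M_n[a,b]$ increase, (5.7) gives $t+\ell_j(w)\ge0$ on each of them, for every $j$.

Let $M$ be the closure of $\bigcup M_n$. By Lemma 5.3(1), (5.6) and Lemma 5.2(2), every answer is exact for $f_M$. If the target changes infinitely often, the outputs do not converge. If it is eventually $i$, then the outputs eventually stay outside $O_0^i$. By Lemma 5.3(2), this open set contains the only minimizer of $f_M$. In both cases the algorithm fails. □
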